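# Lavrentiev gaps and the regularization of variational inequalities with unbounded Brézis pseudomonotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bianchi, Kassay and Pini proved that weak cluster points of regularized solutions solve a Brézis pseudomonotone variational inequality when the constraint sets are Mosco convergent and the operator is bounded. We determine how far boundedness can be removed when a closed convex set $C$ in a separable reflexive space is approximated from inside by closed convex sets $C_k$ containing the origin. The operators considered are coercive, have weakly compact convex values, and are upper semicontinuous on polytopes. If some real-valued lower semicontinuous convex function on $C$ has a Lavrentiev gap along $\{C_k\}$, we construct an operator for which the method fails for every choice of vanishing regularization parameters and of solutions. If there is no such gap, the regularized solutions can always be selected so that their weak cluster points are solutions. For finite dimensional approximations of the positive cone of $W^{1,p}(\Omega)$, with $\Omega\subset\mathbb R^d$ a bounded Lipschitz domain and $1<p<\infty$, the first alternative occurs exactly when $p\le d$.

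**Keywords.** variational inequality; B-pseudomonotonicity; regularization; Mosco convergence; Lavrentiev gap; obstacle problem

**MSC:** Primary: 47J20 Secondary: 49J40; 49J53; 47H05

## 1 Introduction

Throughout, $X$ is a real, separable, reflexive Banach space, normed so that $X$ and $X^*$ are locally uniformly convex, and $J$ is its duality map. Let $C\subseteq X$ be nonempty, closed and convex, and let $T:X\rightrightarrows X^*$. A *solution* of $\mathrm{VI}(T,C)$ is a point $\overline x\in C$ for which some $x^*\in T(\overline x)$ satisfies

$$\langle x^*,y-\overline x\rangle\ge0\quad\text{for all }y\in C.$$

Such points are called strong solutions in [3]. Browder–Tikhonov regularization replaces this problem with

$$\mathrm{VI}(T_k+\alpha_kJ,\,C_k),\tag{1.1}$$

where $(T_k,C_k)$ approximates $(T,C)$ and $\alpha_k\to0$.

For monotone operators, the study of such approximations goes back to Mosco [10], and was continued by Alber, Butnariu and Ryazantseva [1]. Bianchi, Kassay and Pini [3, Theorem 5] treated operators that are pseudomonotone in the sense of Brézis [4], or B-pseudomonotone. When $C_k$ is Mosco convergent to $C$, their result makes every weak cluster point of solutions of (1.1) a solution in two situations: either $C\subseteq C_k$ for all $k$, or $T$ is bounded on bounded subsets of $\bigcup_kC_k$. The stability result of Kanzow and Steck [8, Proposition 2.7] also assumes boundedness. This assumption allows one to exchange a test point of $C$ for a nearby point of $C_k$.

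Existence theory does not need boundedness (see [5] and [3, Theorem 2]), and neither do outer approximations. We ask whether it is needed for inner approximations $C_k\subseteq C$, such as those of conforming Galerkin methods. When $0\in C_k$, the answer depends only on whether

$$\lim_k\ \inf_{C_k}\Phi=\inf_C\Phi\quad\text{for every lower semicontinuous convex }\Phi:C\to\mathbb R.\tag{1.2}$$

Our main construction applies to *every* such approximation that violates (1.2). It gives a coercive, single-valued, B-pseudomonotone operator for which $\mathrm{VI}(T,C)$ has exactly one solution. Along a subsequence, $\mathrm{VI}(T+\alpha J,C_k)$ also has exactly one solution for each small $\alpha\ge0$. A fixed hyperplane strictly separates all these regularized solutions from the true one. Thus no parameter rule and no selection of solutions can repair the method.

Conversely, under (1.2) a good selection exists for every coercive B-pseudomonotone operator that has weakly compact convex values and is upper semicontinuous on polytopes. The same holds for general Mosco approximations if the operators have these properties on the whole space. In that case it suffices to select solutions at which the regularized operator has nearly least norm. A smooth example shows that some selection is necessary. We have not found any of these results in the literature.

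A failure of (1.2) is an abstract form of the phenomenon discovered by Lavrentiev [9], which is known to obstruct finite element minimization [2]. This does not by itself yield a counterexample, since $\partial\Phi$ may be empty at points of $C$. Our operator is instead assembled from gradients of convex functions that are switched on in disjoint regions. It is an abstract operator, and we make no claim about differential operators.

Section 2 fixes the class of operators, and Section 3 puts (1.2) in geometric form. The counterexample is constructed in Section 4. Section 5 proves the converse and states the resulting characterization. Section 6 applies it to obstacle and gradient constraints.

## 2 Preliminaries and notations

We write $\rightharpoonup$ for weak convergence, $\overline B(x,r)$ for closed balls, $\mathrm{Haus}$ for the Hausdorff distance, and $s_+=\max\{s,0\}$. A *polytope* is the convex hull of a finite set. A sequence $\{C_k\}$ is *Mosco convergent* to $C$ if $\mathrm{dist}(x,C_k)\to0$ for all $x\in C$, and $C$ contains all weak limits of sequences $x_n\in C_{k_n}$ with $k_n\to\infty$.

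**Definition 1.** Let $D\subseteq X$ be closed and convex. We call $T:X\rightrightarrows X^*$ *admissible on $D$* if:

i. $T(x)$ is nonempty, bounded, closed and convex for all $x\in D$;

ii. whenever $x_n\to x$ in a polytope $P\subseteq D$ and $x_n^*\in T(x_n)$, a subsequence of $\{x_n^*\}$ converges weakly to a point of $T(x)$;

iii. $T$ is B-pseudomonotone on $D$: whenever
$$x_n\rightharpoonup x\text{ in }D,\qquad x_n^*\in T(x_n),\qquad\limsup_n\langle x_n^*,x_n-x\rangle\le0,\tag{2.1}$$
each $y\in D$ admits $x^*(y)\in T(x)$ with $\langle x^*(y),x-y\rangle\le\liminf_n\langle x_n^*,x_n-y\rangle$.

These are assumptions i.–iii. of [3, Theorem 2], with continuity required only on polytopes. We say that $T$ is *of type $(S)_+$* on $D$ if (2.1) implies $x_n\to x$. We say that $T$ is *coercive on $D$ with respect to* $\tilde x\in D$ if $D$ is bounded, or

$$\liminf_{\|x\|\to\infty,\ x\in D}\ \inf_{x^*\in T(x)}\langle x^*,x-\tilde x\rangle>0.$$

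The map $J$ is the gradient of the strictly convex function $\frac12\|\cdot\|^2$. It is homogeneous, norm continuous and of type $(S)_+$ (see [12]).

If $T$ is admissible, then $\liminf_n\langle x_n^*,x_n-x\rangle\ge0$ whenever $x_n\rightharpoonup x$ in $D$ and $x_n^*\in T(x_n)$, as one sees by applying iii. to subsequences with $y=x$. For $\alpha>0$, condition (2.1) for $T+\alpha J$ therefore implies (2.1) for each summand. Hence $T+\alpha J$ is admissible and of type $(S)_+$.

The following is a standard use of the minimax theorem.

**Lemma 1.** If $T$ is admissible on $D$ and (2.1) holds, there is a single $x^*\in T(x)$ such that
$$\langle x^*,x-y\rangle\le c(y):=\limsup_n\langle x_n^*,x_n-y\rangle\quad\text{for all }y\in D.$$

*Proof:* By iii., $c>-\infty$. Since $T(x)$ is weakly compact, it suffices to treat finitely many points $y_i$ with $c(y_i)<\infty$. Given convex weights $\lambda_i$, condition iii. at $y=\sum\lambda_iy_i$ yields $x^*\in T(x)$ with $\sum\lambda_i(\langle x^*,x-y_i\rangle-c(y_i))\le0$. By the minimax theorem [11], one $x^*$ works for all weights. □

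## 3 Inner approximations and Lavrentiev gaps

**Definition 2.** An *inner approximation* of $C$ is a sequence of nonempty closed convex sets $C_k\subseteq C$ that is Mosco convergent to $C$. It has a *Lavrentiev gap* if (1.2) fails.

For $x\in C$ and $0<\varepsilon\le1$, set

$$B_x=(C-x)\cap\overline B(0,1),\qquad Q(x,\varepsilon)=x+\varepsilon B_x.$$

We call the sets $Q(x,\varepsilon)$ the *cells* of $C$. They are weakly compact convex subsets of $C$, and may have empty interior relative to $C$. Note that $0\in B_x$, that $sB_x+tB_x=(s+t)B_x$ for $s,t\ge0$, and that

$$y-x\in\max\{1,\|y-x\|\}\,B_x\quad\text{for all }x,y\in C.\tag{3.1}$$

The first part of the next lemma is Baire's argument, with cells in place of balls.

**Lemma 2.**

i. If countably many closed sets $Z_n$ cover $C$, then one of them contains a cell.

ii. If $Z$ is a cell, $y\in C$ and $0<t<1$, then $(1-t)y+tZ$ contains a cell.

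*Proof:* i. Let $b\in Q(x,\varepsilon/2)$ and $0<\delta\le\varepsilon/4$. If $w\in C$ and $\|w-b\|\le1$, then $\|w-x\|\le2$, so (3.1) gives
$$b+\delta(w-b)-x=(1-\delta)(b-x)+\delta(w-x)\in\varepsilon B_x.$$
Thus $Q(b,\delta)\subseteq Q(x,\varepsilon)$.

Suppose that no $Z_n$ contains a cell. Given $Q(b_n,\varepsilon_n)$, choose $b_{n+1}\in Q(b_n,\varepsilon_n/2)\setminus Z_n$, and then $\varepsilon_{n+1}\le\varepsilon_n/4$ so small that $Q(b_{n+1},\varepsilon_{n+1})$ misses $Z_n$. These cells are closed and nested, and their diameters tend to zero. Their common point lies in no $Z_n$, a contradiction.

ii. Let $Z=Q(x,\varepsilon)$, and put
$$\rho=1+\|y-x\|,\quad s=\frac{\varepsilon}{2\rho},\quad c=1-t+ts,\quad b=x+c(y-x)\in C.$$
If $w\in C$ and $\|w-b\|\le1$, then $\|w-x\|\le\rho$ and
$$b+st(w-b)=(1-t)y+t\big[x+s(1-c)(y-x)+s(w-x)\big].$$
By (3.1), the bracket lies in $x+2s\rho B_x=Z$. Hence $Q(b,st)\subseteq(1-t)y+tZ$. □

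**Proposition 1.** An inner approximation $\{C_k\}$ has no Lavrentiev gap if and only if every cell of $C$ meets $C_k$ for all large $k$.

*Proof:* Suppose that $Q(a,\varepsilon)$ misses infinitely many $C_k$. The function $\Phi(y)=\inf\{s>0:y-a\in sB_a\}$ is convex and lower semicontinuous, and it is finite on $C$ by (3.1). It vanishes at $a$ and exceeds $\varepsilon$ on those $C_k$. So (1.2) fails.

Conversely, assume the condition on cells, and let $\Phi$ be as in (1.2). By Lemma 2.i, $\Phi\le n$ on some cell $Z$, for some $n$. For $y\in C$ and $0<t<1$, the set $(1-t)y+tZ$ meets $C_k$ for large $k$, by Lemma 2.ii. Therefore
$$\limsup_k\ \inf_{C_k}\Phi\le(1-t)\Phi(y)+tn.$$
Let $t\to0$ and take the infimum over $y$. □

## 4 Failure of regularization in the presence of a gap

**Theorem 1.** Let $\{C_k\}$ be an inner approximation of $C$ with a Lavrentiev gap, and let $0\in C_k$ for all $k$. Then there are a subsequence, still denoted by $\{C_k\}$, a point $a\in C\setminus\{0\}$, constants $\overline\alpha,K>0$ and $\theta<1$, and a single-valued operator $T:C\to X^*$ such that:

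i. $T$ is admissible and of type $(S)_+$ on $C$, and $\langle T(x),x\rangle\ge\frac12\|x-a\|^2-K$;

ii. the restriction of $T$ to each $C_k$ is norm continuous and bounded on bounded sets;

iii. for each $\alpha\in[0,\overline\alpha]$, the only solution of $\mathrm{VI}(T+\alpha J,C)$ is $a/(1+\alpha)$;

iv. for each $k$ and each $\alpha\in[0,\overline\alpha]$, $\mathrm{VI}(T+\alpha J,C_k)$ has exactly one solution $x_{k,\alpha}$, and
$$\langle J(a),x_{k,\alpha}\rangle\le\theta\|a\|^2.$$

*Proof:* **Step 1: separation.** By Proposition 1, after passing to a subsequence, a cell $Q(a,\varepsilon)$ misses every $C_k$. In particular $a\ne0$. As the cell is weakly compact, strict separation gives continuous affine functions $\ell_k$ with $\ell_k(a)=0$, $\ell_k\le1$ on the cell, and $\ell_k\ge1$ on $C_k$. By (3.1),

$$\ell_k(y)\le\varepsilon^{-1}\max\{1,\|y-a\|\}\quad\text{for all }y\in C\text{ and all }k.\tag{4.1}$$

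Define
$$L=\frac{1+\|a\|}{\varepsilon},\qquad\overline\alpha=\frac1{8L},\qquad N=64(L+1),\qquad K=\tfrac12\|a\|^2+L+4NL^2.$$
Fix an even integer $m>8K$, let $\theta=(8K/m)^{1/m}<1$, and introduce the convex functions
$$h(x)=\frac18\left(\frac{\langle J(a),x\rangle}{\|a\|^2}\right)^m,\qquad q_\alpha(x)=\tfrac12\|x-a\|^2+\tfrac\alpha2\|x\|^2\quad(0\le\alpha\le\overline\alpha).$$
By the homogeneity of $J$, the unique minimizer of $q_\alpha$ on $X$ is $a_\alpha=a/(1+\alpha)\in C$. Since $\ell_j(a_\alpha)=\frac{\alpha}{1+\alpha}\ell_j(0)$ and $\ell_j(0)\le L$, we have

$$h(a_\alpha)\le\tfrac18,\qquad\ell_j(a_\alpha)\le\tfrac18\quad\text{for all }j.\tag{4.2}$$

Let $p_{k,\alpha}$ minimize $q_\alpha$ on $C_k$. We claim that $p_{k,\alpha}\to a_\alpha$ uniformly in $\alpha$. Take $k_n\to\infty$ and $\alpha_n\to\alpha$, and put $p_n=p_{k_n,\alpha_n}$. Comparison with $0$ shows that $\{p_n\}$ is bounded. Comparison with points of $C_{k_n}$ tending to $a_\alpha$ shows that $q_\alpha(p_n)\to q_\alpha(a_\alpha)$. Hence $p_n\rightharpoonup a_\alpha$. Both summands of $q_\alpha$ are weakly lower semicontinuous, so $\|p_n-a\|\to\|a_\alpha-a\|$. Local uniform convexity gives $p_n\to a_\alpha$, which proves the claim.

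By the claim, (4.1) and (4.2), we can extract inductively a further subsequence of the pairs $(C_k,\ell_k)$ such that, for all $k$ and $\alpha$,

$$\ell_k(p_{k,\alpha})\le L,\qquad h(p_{k,\alpha})\le\tfrac14,\qquad\ell_j(p_{k,\alpha})\le\tfrac14\quad(j<k).\tag{4.3}$$

**Step 2: the operator.** Let $\chi(s)=\min\{1,s_+\}$, and define
$$r_k=\Big(\sum_{j<k}\big(\ell_j-\tfrac14\big)_+^{\,k}\Big)^{1/k},\qquad\Psi_k=\ell_k+Nr_k^2+h,\qquad\varphi_k=\chi(4\ell_k-3)\,\chi(2-8r_k),$$
with $r_1=0$. Each $\Psi_k$ is a convex $C^1$ function of finitely many continuous linear functionals. Thus $\varphi_k\Psi_k'$ is bounded on bounded sets, and maps weakly convergent sequences to norm convergent ones. We have

$$\max_{j<k}\big(\ell_j-\tfrac14\big)_+\le r_k\le k^{1/k}\max_{j<k}\big(\ell_j-\tfrac14\big)_+\qquad(k\ge2).\tag{4.4}$$

Together with (4.1), this gives

$$\sup_k\Psi_k(y)<\infty\quad(y\in C),\qquad q_\alpha(0)+\Psi_k(0)\le K.\tag{4.5}$$

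Put
$$W_k=\{x\in C:\varphi_k(x)>0\}=\{x\in C:\ell_k(x)>\tfrac34,\ r_k(x)<\tfrac14\}.$$
On $W_k$ we have $\Psi_k>3/4$, and $\ell_j<1/2$ for all $j<k$. Hence the sets $W_k$ are pairwise disjoint, and $W_k\cap C_j=\emptyset$ for $j<k$. Define

$$T(x)=J(x-a)+\sum_{k\ge1}\varphi_k(x)\Psi_k'(x),\qquad x\in C.$$

At each point at most one term of the sum is nonzero. Only the first $k$ terms occur on $C_k$, so ii. holds.

Since $\langle h'(x),x\rangle=mh(x)$ and $h(0)=0$, the convexity of $q_\alpha$ and of $\ell_k+Nr_k^2$, together with (4.5), yields

$$\langle T(x)+\alpha J(x),x\rangle\ge q_\alpha(x)-K+m\,h(x)\sum_k\varphi_k(x).\tag{4.6}$$

This contains the inequality in i. We also record that

$$x_n\in W_{k_n},\ \ k_n\to\infty,\ \ x_n\rightharpoonup x\quad\Longrightarrow\quad\ell_j(x)\le\tfrac12\ \text{ for all }j.\tag{4.7}$$

At such a limit point, $T(x)=J(x-a)$.

**Step 3: continuity on polytopes.** It suffices to show that a polytope $P\subseteq C$ meets only finitely many $W_k$. Otherwise there are $x_n\in P\cap W_{k_n}$ with $k_n\to\infty$ and $x_n\to x\in P$. Near $x$, the polytope coincides with a cone with vertex $x$. So $x_n=(1-s_n)x+s_ny_n$ with $y_n\in P$ and $0\le s_n\to0$. By (4.7) and (4.1),
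$$\tfrac34<\ell_{k_n}(x_n)\le\tfrac12+s_n\varepsilon^{-1}\max_{y\in P}(1+\|y-a\|),$$
which is false for large $n$.

**Step 4: B-pseudomonotonicity and $(S)_+$.** Let $x_n\rightharpoonup x$ in $C$, with $\limsup_n\langle T(x_n),x_n-x\rangle\le0$, and let $y\in C$. We show that

$$x_n\to x,\qquad\liminf_n\langle T(x_n),x_n-y\rangle\ge\langle T(x),x-y\rangle.\tag{4.8}$$

By passing to subsequences, it is enough to consider two cases.

Suppose first that $\{x_n\}$ meets only finitely many $W_k$. Then $T(x_n)-J(x_n-a)\to T(x)-J(x-a)$ in norm. Since $J$ is continuous and of type $(S)_+$, (4.8) follows.

Suppose next that $x_n\in W_{k_n}$ with $k_n\to\infty$, and put $s_n=\varphi_{k_n}(x_n)$. By (4.4),
$$\limsup_nr_{k_n}(x)\le\sup_j\big(\ell_j(x)-\tfrac14\big)_+\le\liminf_nr_{k_n}(x_n).$$
Also $h(x_n)\to h(x)$, and $\ell_{k_n}(x_n)-\ell_{k_n}(x)\ge1/4$ by (4.7). Thus $\Psi_{k_n}(x_n)-\Psi_{k_n}(x)\ge1/5$ for large $n$, and convexity gives
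$$\langle T(x_n),x_n-x\rangle\ge\langle J(x_n-a),x_n-x\rangle+s_n/5.$$
The first term on the right has nonnegative lower limit, by monotonicity. Therefore $s_n\to0$, and $x_n\to x$ because $J$ is of type $(S)_+$. Using convexity again, and $\Psi_{k_n}(x_n)\ge0$, we get
$$\langle T(x_n),x_n-y\rangle\ge\langle J(x_n-a),x_n-y\rangle-s_n\sup_k\Psi_k(y).$$
By (4.5), the right side tends to $\langle J(x-a),x-y\rangle=\langle T(x),x-y\rangle$. This completes the proof of i.

**Step 5: the solutions.** Let $E$ be $C$ or one of the sets $C_k$, and let $p$ minimize $q_\alpha$ on $E$. A point of $E\setminus\bigcup_jW_j$ solves $\mathrm{VI}(T+\alpha J,E)$ if and only if it equals $p$. A point $x\in E\cap W_j$ solves it if and only if $x$ minimizes $q_\alpha+s\Psi_j$ on $E$, where $s$ is the number $\varphi_j(x)$. Since $q_\alpha(x)\ge q_\alpha(p)$,

$$x\text{ minimizes }q_\alpha+s\Psi_j\text{ on }E,\ \ s>0\quad\Longrightarrow\quad\Psi_j(x)\le\Psi_j(p).\tag{4.9}$$

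If $E=C$, then $p=a_\alpha$, and (4.2) gives $\Psi_j(p)\le1/4$ for all $j$. As $\Psi_j>3/4$ on $W_j$, neither $p$ nor any solution lies in $W_j$. This proves iii.

Now let $E=C_k$. For $j>k$, the set $W_j$ misses $E$. For $j<k$, (4.3) gives $\Psi_j(p)\le1/2$, so $W_j$ contains no solution. Moreover $\ell_k(p)\ge1$ and $r_k(p)=0$, so $p\in W_k$. Hence all solutions lie in $W_k$.

If $x$ minimizes $q_\alpha+s\Psi_k$ on $C_k$ for some $s>0$, then (4.9) and (4.3) give $Nr_k(x)^2\le L+1$. Thus $r_k(x)\le1/8$, and so $\varphi_k(x)=1$. It follows that the solutions are exactly the minimizers of $q_\alpha+\Psi_k$ on $C_k$. This function is strictly convex and coercive, so there is exactly one, $x_{k,\alpha}$.

Finally, testing with $y=0$ and using (4.6), we obtain $m\,h(x_{k,\alpha})\le K$. This implies the inequality in iv. □

**Remark 1.** With $T_k=T$, this example satisfies assumptions (A)-i, (B) and (C)-i of [3], except for the boundedness of $T$ on $\bigcup_kC_k$. For every sequence $\alpha_k\to0$, the regularized solutions are bounded, by (4.6), and none of their weak cluster points solves $\mathrm{VI}(T,C)$. So assumption 1.ii of [3, Theorem 5] cannot even be weakened to boundedness on each $C_k$.

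## 5 Convergence of selected solutions without boundedness

We now show that the gap is the only obstruction of this kind. The idea is that B-pseudomonotonicity excludes an interval of values of a certain function $g$ on the approximate solutions. A fixed point argument then produces a solution for which $g$ lies below this interval.

**Theorem 2.** Let $D\subseteq X$ be closed and convex, and let $C_k\subseteq D$ be nonempty closed convex sets, Mosco convergent to $C\ne\emptyset$. Let $T$ and all $T_k$ be admissible on $D$, with
$$\mathrm{Haus}(T_k(x),T(x))\le\frac{\beta_k}{\|x\|+1}\quad(x\in D),\qquad\beta_k\to0,$$
and let $0\le\alpha_k\to0$. If $D$ is unbounded, let $T$ be coercive on $D$ with respect to some $\tilde x\in\bigcap_kC_k$. Assume one of the following:

1. $D=C$, and $\{C_k\}$ has no Lavrentiev gap;
2. $C\subseteq\mathrm{int}\,D$;
3. $T|_D$ is locally bounded and of type $(S)_+$.

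Then, for all large $k$, one can choose a solution $x_k$ of (1.1) so that $\{x_k\}$ is bounded and all its weak cluster points solve $\mathrm{VI}(T,C)$.

*Proof:* Write $S_k=T_k+\alpha_kJ$.

**Step 1: an a priori bound.** If $D$ is bounded, choose $R$ with $D\subseteq\overline B(0,R)$. Otherwise, coercivity gives $R\ge\|\tilde x\|$ and $c>0$ such that, for large $k$,

$$\langle u^*,u-\tilde x\rangle\ge c-\beta_k(1+\|\tilde x\|)>0\qquad(u\in D,\ \|u\|>R,\ u^*\in S_k(u)).\tag{5.1}$$

Here we used $\langle J(u),u-\tilde x\rangle\ge0$ for $\|u\|\ge\|\tilde x\|$. Let $D_R=D\cap\overline B(0,R)$, and let $\varrho$ metrize its weak topology. For $u\in D_R$ and $u^*\in S_k(u)$, we have $\mathrm{dist}(u^*,T(u))\le\delta_k:=\beta_k+\alpha_kR\to0$.

**Step 2: a local bound.** Fix $x\in C\cap D_R$. Let $\mathcal G_n(x)$ consist of the pairs $(u,u^*)\in D_R\times X^*$ such that
$$\varrho(u,x)<\tfrac1n,\qquad\mathrm{dist}(u^*,T(u))\le\tfrac1n,\qquad\langle u^*,u-x\rangle\le\tfrac1n.$$
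We claim that there are $n\in\mathbb N$, $M>0$ and a set $Z\subseteq X$ such that:

(a) $\langle u^*,z-u\rangle\le M$ for all $(u,u^*)\in\mathcal G_n(x)$ and $z\in Z$;

(b) for each $y\in C$ and $0<t<1$, the set $(1-t)y+tZ$ meets $C_k$ for all large $k$.

The functions
$$\Phi_n(y)=\sup\{\langle u^*,y-u\rangle:(u,u^*)\in\mathcal G_n(x)\}$$
are lower semicontinuous and nonincreasing in $n$. For each $y\in D$, some $\Phi_n(y)$ is finite. Otherwise, choose $(u_n,u_n^*)\in\mathcal G_n(x)$ with $\langle u_n^*,y-u_n\rangle\ge n$, and $v_n^*\in T(u_n)$ within $1/n$ of $u_n^*$. Then $(u_n,v_n^*)$ satisfies (2.1), while $\langle v_n^*,u_n-y\rangle\to-\infty$. This contradicts B-pseudomonotonicity.

In case 1, the closed sets $\{\Phi_n\le n\}$ cover $C$. By Lemma 2.i, one of them contains a cell $Z$, which gives (a). Lemma 2.ii and Proposition 1 give (b).

In cases 2 and 3, $\|u^*\|$ is bounded on some $\mathcal G_n(x)$. If not, take $(u_n,u_n^*)\in\mathcal G_n(x)$ with $\|u_n^*\|\to\infty$. In case 2, the inequality $\langle u_n^*,y-x\rangle\le\Phi_n(y)+1/n$, used for all $y$ in a ball about $x$, contradicts the uniform boundedness principle. In case 3, the $(S)_+$ property, applied with $v_n^*$ chosen as above, gives $u_n\to x$. This contradicts local boundedness. So (a) holds with $Z=\overline B(x,1)$. Property (b) holds because $(1-t)y+tZ$ is a ball centred in $C$.

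**Step 3: tame pairs.** By weak compactness, there are $c_1,\dots,c_m\in C\cap D_R$, with associated $n_i,M_i,Z_i$, such that
$$C\cap D_R\subseteq U:=\bigcup_i\{u\in D_R:\varrho(u,c_i)<1/n_i\}.$$
Put
$$\eta=\min_i1/n_i,\qquad M=\max_iM_i,\qquad g(u,u^*)=\max_i\langle u^*,u-c_i\rangle.$$
For large $k$ we have $\delta_k\le\eta$ and

$$\mathrm{conv}(C_k\cup\{c_1,\dots,c_m\})\cap D_R\subseteq U.\tag{5.2}$$

Indeed, points of the left side lie within $\max_i\mathrm{dist}(c_i,C_k)\to0$ of $C_k$. Their weak cluster points, as $k\to\infty$, thus lie in $C\cap D_R$, which is disjoint from the weakly compact set $D_R\setminus U$.

For such $k$, call $(u,u^*)$ *$k$-tame* if $u\in U$, $u^*\in S_k(u)$ and $g(u,u^*)\le\eta$. Every $k$-tame pair belongs to some $\mathcal G_{n_i}(c_i)$.

Given $y\in C$ and $\tau>0$, choose $t\in(0,1)$ with $tM\le(1-t)\tau$. For large $k$, (b) provides a finite set $F_k(y,\tau)\subseteq C_k$ that meets every $(1-t)y+tZ_i$. By (a), for each $k$-tame pair some $w\in F_k(y,\tau)$ satisfies $\langle u^*,w-u\rangle\le(1-t)\langle u^*,y-u\rangle+tM$. Hence, for $k$-tame pairs,

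$$\langle u^*,w-u\rangle\ge0\ \text{ for all }w\in F_k(y,\tau)\quad\Longrightarrow\quad\langle u^*,u-y\rangle\le\tau.\tag{5.3}$$

**Step 4: tame solutions on polytopes.** Fix $k$ so large that the preceding bounds hold and all the sets $F_k(c_i,\eta/2)$ are defined. Let $F\subseteq C_k$ be any finite set containing them, and also containing $\tilde x$ if $D$ is unbounded. We find $u\in C_k\cap D_R$ and $u^*\in S_k(u)$ with

$$\langle u^*,y-u\rangle\ge0\quad(y\in F),\qquad g(u,u^*)\le\eta/2.\tag{5.4}$$

We use the device, familiar from continuation theorems, of letting the homotopy parameter depend on the unknown. Fix $w\in F$. For $s\in[0,1]$, let $v_1(s),\dots,v_\nu(s)$ list the points of $F$, followed by the points $(1-s)w+sc_i$. Their convex hull $P_s$ lies in the polytope $P_1\subseteq D$.

For $\lambda$ in the standard simplex $\Delta\subset\mathbb R^\nu$, put $u(\lambda,s)=\sum_j\lambda_jv_j(s)$. By Definition 1.ii, $S_k(P_1)$ lies in a closed ball $B^*$, which we endow with the weak topology. Choose a continuous $\omega:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\eta/2]$ and $1$ on $[\eta,\infty)$. On the compact convex set $\Delta\times[0,1]\times B^*$, consider the map
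$$(\lambda,s,u^*)\mapsto\Big(\operatorname*{argmin}_{\mu\in\Delta}\langle u^*,u(\mu,s)\rangle\Big)\times\big\{\omega\big(g(u(\lambda,s),u^*)\big)\big\}\times S_k(u(\lambda,s)).$$
Its values are nonempty and convex. Its graph is closed, by Definition 1.ii and the joint continuity of the pairing on $B^*\times P_1$. By the Kakutani–Fan–Glicksberg theorem [7], it has a fixed point. We obtain $s$, $u\in P_s$ and $u^*\in S_k(u)$ such that
$$\langle u^*,y-u\rangle\ge0\quad(y\in P_s),\qquad s=\omega(g(u,u^*)).$$

By Step 1, $u\in D_R$, and then $u\in U$ by (5.2). If $g(u,u^*)\ge\eta$, then $s=1$. But then all $c_i$ lie in $P_s$, so $g(u,u^*)\le0$, a contradiction. Thus the pair is $k$-tame, and (5.3) with $y=c_i$ improves the bound to $g(u,u^*)\le\eta/2$. Hence $s=0$ and $u\in\mathrm{conv}\,F\subseteq C_k$. This proves (5.4).

**Step 5: tame solutions on $C_k$.** We pass to the limit in $F$ by the weak closure argument of Browder and Hess [6]. Let $A_F$ be the set of $u\in C_k\cap D_R$ for which some $u^*\in S_k(u)$ satisfies (5.4). These sets are nonempty and decrease as $F$ grows, so their weak closures have a common point $x_k\in C_k\cap D_R$.

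For $F\ni x_k$, take a sequence in $A_F$ converging weakly to $x_k$. With the associated elements of $X^*$, it satisfies (2.1) for $S_k$. Lemma 1 gives $x^*\in S_k(x_k)$ such that $(x_k,x^*)$ satisfies (5.4). Since $S_k(x_k)$ is weakly compact, a single $x_k^*$ works for all $F$. Thus $x_k$ solves (1.1), and $(x_k,x_k^*)$ is $k$-tame by (5.2).

**Step 6: the limit.** By (5.3), $\limsup_k\langle x_k^*,x_k-y\rangle\le0$ for every $y\in C$. The same holds with $x_k^*$ replaced by a point of $T(x_k)$ within $\delta_k$ of it. If a subsequence of $\{x_k\}$ converges weakly to $\overline x$, then $\overline x\in C$. Taking $y=\overline x$ gives (2.1), and Lemma 1 shows that $\overline x$ solves $\mathrm{VI}(T,C)$. □

**Remark 2.** In cases 2 and 3 the selection can be made explicit. Among the pairs $(x,x^*)$ that solve (1.1), with $x^*\in S_k(x)$, take any one for which $\|x^*\|$ is within $1$ of the infimum. By Steps 2 and 5, the chosen $x_k^*$ are bounded, and by Step 1 so are the $x_k$. Testing with points of $C_k$ that tend to $y\in C$ gives $\limsup_k\langle x_k^*,x_k-y\rangle\le0$, and Step 6 applies.

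**Remark 3.** No coercive admissible operator with properties iii. and iv. of Theorem 1 can be locally bounded on $C$. Otherwise, apply case 3 to $T+\alpha J$, with $\alpha>0$ fixed and $\alpha_k=\beta_k=0$. It gives $x_{k,\alpha}\rightharpoonup a/(1+\alpha)$, which contradicts iv. for small $\alpha$. In particular, the example cannot be made continuous on all of $C$.

We can now collect the two halves of the answer.

**Theorem 3.** Let $\{C_k\}$ be an inner approximation of $C$ with $0\in C_k$ for all $k$. Let $\mathcal T$ be the class of operators that are admissible on $C$ and coercive with respect to $0$. Say that a sequence $0\le\alpha_k\to0$ *works for* $T$ if, for large $k$, solutions of $\mathrm{VI}(T+\alpha_kJ,C_k)$ can be chosen to form a bounded sequence whose weak cluster points all solve $\mathrm{VI}(T,C)$. The following are equivalent:

i. $\{C_k\}$ has no Lavrentiev gap;

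ii. every cell of $C$ meets $C_k$ for all large $k$;

iii. for every $T\in\mathcal T$, every such sequence $\{\alpha_k\}$ works;

iv. for every single-valued $T\in\mathcal T$ of type $(S)_+$, some such sequence works.

*Proof:* Proposition 1 gives i. ⇔ ii., and Theorem 2 gives i. ⇒ iii. Clearly iii. ⇒ iv. If i. fails, take the operator of Theorem 1. Along its subsequence, any choice of parameters and solutions has a weak cluster point $\overline x$ with $\langle J(a),\overline x\rangle\le\theta\|a\|^2$. Then $\overline x\ne a$, so iv. fails. □

Theorem 2 concerns selected solutions, whereas [3, Theorem 5] concerns all of them. This restriction is unavoidable, even for smooth equations in a Hilbert space.

**Proposition 2.** Let $C=X=\ell^2$, let $C_k=\mathrm{span}\{e_1,\dots,e_k\}$, and let $0\le\alpha_k\to0$. There is a $C^\infty$ admissible operator $T$ of type $(S)_+$, equal to the identity outside a bounded set, whose only zero is $0$, and such that some solutions of $\mathrm{VI}(T+\alpha_kJ,C_k)$ converge weakly to a point $b\ne0$.

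*Proof:* Put
$$b=\sum_j2^{-j}e_j,\qquad z_k=e_k+\sum_{j\le k}2^{-j}e_j,\qquad v_k=-(1+\alpha_k)z_k-\Lambda_ke_{k+1}.$$
Then $z_k\rightharpoonup b$, $\langle z_k,z_k-b\rangle>1$ and $\langle e_{k+1},z_k-b\rangle<0$. Choose $\Lambda_k$ so large that $\langle v_k,z_k-b\rangle>0$. Next choose a closed ball $V_k$ about $z_k$, of radius at most $1/(4k)$, on which $\langle v_k,x-b\rangle\ge0$ and $\langle x,x-b\rangle\ge1$. These balls are at mutual distance at least $1/2$.

Let $\psi_k:X\to[0,1]$ be smooth and supported in $V_k$, with $\psi_k(z_k)=1$, and set
$$T(x)=x+\sum_k\psi_k(x)v_k.$$
Then $T$ is smooth and $\langle T(x),x-b\rangle\ge1$ on $\bigcup_kV_k$. So $0$ is its only zero.

A sequence $x_n\in V_{k_n}$ with $k_n\to\infty$ converges weakly to $b$, and therefore violates (2.1). Hence a sequence satisfying (2.1) meets only finitely many balls. It then satisfies $\limsup_n\langle x_n,x_n-x\rangle\le0$, and converges strongly. Being continuous and of type $(S)_+$, $T$ is admissible.

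Finally, $T(z_k)+\alpha_kz_k=-\Lambda_ke_{k+1}$ is orthogonal to $C_k$, so $z_k$ solves the regularized problem. □

## 6 Obstacle and gradient constraints

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $1<p<\infty$. With the norm $(\|u\|_p^p+\sum_i\|\partial_iu\|_p^p)^{1/p}$, the space $W^{1,p}(\Omega)$ and its closed subspaces satisfy our assumptions on $X$.

**Corollary 1.** Let $C=\{u\in W^{1,p}(\Omega):u\ge0\text{ a.e.}\}$, and let $\{C_k\}$ be any inner approximation of $C$ by finite dimensional sets containing $0$. The conditions of Theorem 3 hold if and only if $p>d$.

*Proof:* If $p>d$, the Sobolev embedding shows that $C$ has nonempty interior. Then every cell has nonempty interior, and so meets $C_k$ for large $k$.

Let $p\le d$, so that $d\ge2$. Let $\{w_j\}$ enumerate the elements of bases of all the spaces $\mathrm{span}\,C_k$, normalized in $L^p$, and set $w=\sum_j2^{-j}|w_j|\in L^p(\Omega)$. For some $n$, the set $E=\{w\le n\}$ has positive measure. Every function in $\bigcup_kC_k$ is essentially bounded on $E$.

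Take a density point $\xi_0\in\Omega$ of $E$, and let
$$a(\xi)=\log\log\big(e+|\xi-\xi_0|^{-1}\big).$$
This function is nonnegative and belongs to $W^{1,d}(\Omega)$, so $a\in C$. It is not essentially bounded on $E$. Every element of $Q(a,1/2)$ is at least $a/2$, so this cell misses every $C_k$. □

In particular, for this obstacle in $H^1(\Omega)$ with $d\ge2$, Theorem 1 applies to every conforming finite element approximation, whatever the meshes and polynomial degrees.

For bounded symmetric sets, the criterion becomes a density condition in a stronger norm.

**Corollary 2.** Let $C$ be bounded, closed and convex, with $C=-C$. Let $Y$ be its linear span, normed so that $C$ is the unit ball. An inner approximation $\{C_k\}$ has no Lavrentiev gap if and only if $\mathrm{dist}_Y(x,C_k)\to0$ for all $x\in C$. Consequently, $C$ has a finite dimensional inner approximation without a gap if and only if $Y$ is separable.

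*Proof:* Put $\delta=\varepsilon/\max\{1,\mathrm{diam}\,C\}$, with the diameter taken in $X$. Then
$$(1-\delta)x+\delta C\subseteq Q(x,\varepsilon)\subseteq x+2\varepsilon C.$$
The two outer sets are balls of $Y$ centred in $C$, so Proposition 1 gives the first assertion.

A countable union of finite dimensional sets is separable in $Y$, so a finite dimensional approximation without a gap forces $Y$ to be separable. Conversely, if $\{y_j\}$ is $Y$-dense in $C$, take $C_k=\mathrm{conv}\{0,y_1,\dots,y_k\}$. □

For the elastic–plastic torsion constraint $C=\{u\in W_0^{1,p}(\Omega):|\nabla u|\le1\text{ a.e.}\}$, the norm of $Y$ is $\|\nabla u\|_\infty$, and $Y$ is not separable. Here Theorem 1 applies to every finite dimensional inner approximation containing the origin, for all $p$ and $d$.
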